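# Bayesian clustering from a random start: exact recovery of two Gaussian populations with unknown, different covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that moving one data point at a time, so as to lower the bias-corrected entropy of Bayesian clustering, leads from a random bisection to the exact true partition. The data come from two Gaussian populations with unknown means and covariances, in a dimension $d$ proportional to the sample size $N$. We assume that the covariances agree within a factor $\Lambda$, that each population has at least $(1+\Lambda+\epsilon)d$ members, and that the squared relative Frobenius distance between the covariances is at least $N^{1/2+\epsilon}$. The means may coincide, or be at most polynomially far apart. With probability tending to one, a single sweep through the data in random order, followed by steepest descent, then reaches the true partition in $N/2+o(N)$ moves. Neither the exponent $1/2$ nor the leading term $N/2$ can be improved.

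## I. Introduction

Model-based clustering is usually carried out by local search. One scores a partition by its likelihood or posterior probability, starts from a random partition, and moves data points between clusters while the score improves. For Gaussian clusters with unknown covariances, the score is a weighted sum of log-determinants [1]. Single-point descent on such scores has been used for decades [2–4].

Mozeika and Coolen [5] interpreted this score as the entropy of a gas of particles, and developed its mean-field theory at fixed $d$. They proposed to minimise it by steepest descent from a random partition. They showed that ordering a random partition into $K$ clusters requires about $N(K-1)/K$ moves or more, and found numerically that their algorithm uses a comparable number. Neither that paper nor its sequel [6] proves that the algorithm succeeds, and the regime of finite $N/d$ was left open.

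Existing guarantees for local methods cover other situations. The EM algorithm converges globally for two Gaussians of known covariance [7–9]. Single-point descent for $K$-means has no wrong fixed points for two isotropic populations when $d$ is much larger than $N$ [10]. With unknown covariances, iterative methods have been analysed from a start that is already correlated with the truth [11, 12]. Populations that differ in covariance can also be separated by kernel spectral methods [13–15], and the scale $\sqrt N$ that appears below is familiar from that literature. We know of no published guarantee, from an uninformative start, for likelihood-based local search that must learn two different covariance matrices.

In this paper we give such a guarantee, for two populations at finite $N/d$, under assumptions (A1)–(A3) below. Our algorithm differs from that of [5] in three ways: the entropy is corrected for bias, the initial clusters have equal sizes, and the first pass visits the particles in random order.

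The difficulty lies at the start. Near the optimal separation, the force that pushes a particle towards its correct cluster is smaller than the noise by a factor of almost $\sqrt N$. Moreover, every particle enters the covariance matrices on which all earlier decisions were based. We handle this dependence exactly, without fresh samples.

## II. Model of data and the descent algorithm

We observe independent vectors ("particles") $x_1,\dots,x_N\in\mathbb R^d$. Of these, $N_\nu$ are drawn from $\mathcal N(m_\nu,C_\nu)$, for $\nu=1,2$. The two populations form the true partition $\tilde{\mathbf c}$.

For a set $S$ of $M$ particles, with empirical covariance matrix $\hat\Sigma_S$, and a partition $\mathbf c=(S_1,S_2)$, we define
$$
h(S)=\frac M2\Big[\log|\hat\Sigma_S|-\tau(M)\Big],\qquad H(\mathbf c)=h(S_1)+h(S_2).\tag{1}
$$
Here $\tau(M)=\sum_{j=1}^d\psi\big(\frac{M-j}2\big)-d\log\frac M2$, with $\psi$ the digamma function, is the average of $\log|\hat\Sigma_S|$ for standard normal data [16].

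Without $\tau$, the function $H/N$ is the entropy of [5], up to a constant. The correction vanishes for $N\to\infty$ at fixed $d$. At finite $N/d$, however, $M\tau(M)$ is of order $N^2$ and concave at that order, so the uncorrected entropy rewards unequal cluster sizes whatever the data. The weight $e^{-H}$ is an exact posterior, for the Jeffreys prior $|C|^{-(d+2)/2}$ in each cluster and a prior on partitions that depends only on cluster sizes.

Throughout, we allow only partitions with $|S_1|,|S_2|\ge2d$. A *move* transfers one particle to the other cluster. Its *gain* $\Delta$ is the resulting decrease of $H$. The algorithm has no parameters:

1. Choose a uniformly random partition whose cluster sizes differ by at most one.
2. *Sweep.* Visit each particle once, in uniformly random order, and move it if its current gain is positive.
3. Continue to make moves of positive gain, chosen by any rule, until none is left.

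In step 3 one may repeat the sweep. One may also always take the move of largest gain, which is the steepest descent of [5].

We fix $\Lambda\ge1$ and $\epsilon\in(0,\frac14)$, and let $N\to\infty$ under the following assumptions.

- **(A1)** $\Lambda^{-1}C_2\preceq C_1\preceq\Lambda C_2$ and $\|C_2^{-1/2}(m_1-m_2)\|\le N^{1/\epsilon}$.
- **(A2)** $d\ge\epsilon N$ and $N_1,N_2\ge(1+\Lambda+\epsilon)d$.
- **(A3)** $B:=\|C_2^{-1/2}C_1C_2^{-1/2}-I\|_F^2\ge N^{1/2+\epsilon}$.

Unindexed letters $c,C$ denote positive constants independent of $N$ and of the populations, and $\asymp$ means equality up to such factors. An event holds with *overwhelming probability* if it fails with probability $O(N^{-A})$ for every $A$. We write $\ell(\mathbf c)$ for the number of misplaced particles, minimised over the two ways of naming the clusters.

## III. Mean-field analysis at finite $N/d$

Consider a cluster with $n_\nu$ particles from population $\nu$. Put $M=n_1+n_2$ and $\alpha=n_1/M$. Let $C(p)=pC_1+(1-p)C_2$ and $\phi(p)=\log|C(p)|$. With $D$ the binary Kullback–Leibler divergence, we define
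$$
\Psi(n_1,n_2)=\min_{0\le p\le1}\big\{\phi(p)+M\,D(\alpha\|p)\big\},\qquad f(n_1,n_2)=\frac M2\Psi(n_1,n_2).\tag{2}
$$
For $M\to\infty$ at fixed $d$ the minimiser tends to $\alpha$, which gives back the covariance part of the mean-field entropy of [5]. Formula (2) is a variational form of the deterministic equivalent for log-determinants [17]. We derive the version that we need in Appendix B.

Let $n_{\nu\mu}$ count the particles of population $\nu$ in cluster $\mu$. We write $\nu'$ for the index other than $\nu$, and $f_\nu=\partial f/\partial n_\nu$. The order parameters and mean-field forces are
$$
z_\nu=\frac{n_{\nu\nu}-n_{\nu\nu'}}N,\qquad g_\nu=f_\nu(n_{1\nu'},n_{2\nu'})-f_\nu(n_{1\nu},n_{2\nu}).
$$
Thus $g_\nu$ is the mean-field gain from moving a particle of population $\nu$ into cluster $\nu$. Order in either population promotes order in both.

**Lemma 1.** *Assume (A1) and (A2). If both clusters have at least $(1+\Lambda+\epsilon/2)d$ particles, then*
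$$
g_\nu=B(\beta_{\nu1}z_1+\beta_{\nu2}z_2),\tag{3}
$$
*where the coefficients depend on the partition but satisfy $c\le\beta_{\nu\rho}\le C$.*

The true entropy inherits the large-scale shape of (2).

**Theorem 2.** *Assume (A1) and (A2), and fix $\eta>0$. With overwhelming probability:*

*(a) $|h(S)-f(n_1,n_2)|\le N^{3/2+\eta}$ for every set $S$ with $|S|\ge2d$.*

*If (A3) also holds, then for some constant $c_0>0$, with overwhelming probability:*

*(b) every partition obeys $cB\,\ell(\mathbf c)\le H(\mathbf c)-H(\tilde{\mathbf c})\le CB\,\ell(\mathbf c)+N^{1+\eta}$;*

*(c) every partition with $1\le\ell(\mathbf c)\le c_0N$ has a move of gain at least $cB$.*

The proofs are in Appendices A–C. The true partition is therefore the unique ground state, and it lies at the bottom of a funnel.

Part (a) also decides between one and two clusters. For data from a single Gaussian, no split lowers the entropy by $N^{3/2+\epsilon/2}$. Under (A3), the true split lowers it by at least $cN^{3/2+\epsilon}$.

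## IV. Dynamics from a random partition

Theorem 2 does not describe the local landscape around a random partition, where $\ell\approx N/2$. Our main result is that the algorithm leaves this region in the correct direction.

**Theorem 3.** *Assume (A1)–(A3). With probability $1-O(N^{-\epsilon/4})$ the following hold.*

*(a) At the end of the sweep, at most $2N^{1-\epsilon/8}$ particles are misplaced.*

*(b) Whatever rule is used in step 3, the algorithm terminates at the true partition.*

*(c) If step 3 is steepest descent, the total number of moves is $N/2+O(N^{1-\epsilon/8})$.*

*The same holds if step 2 is a sweep of the Gibbs sampler for $e^{-H}$, in which each particle is moved with probability $1/(1+e^{-\Delta})$.*

The initial partition has $N/2-o(N)$ misplaced particles, so (c) attains the lower bound of [5] for $K=2$. With rank-one updates the run costs $O(N^3)$ operations, the same order as the direct computation of one sample covariance matrix.

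It matters that particles are moved one at a time. Classification EM reassigns all particles at once to the best-fitting Gaussian. With overwhelming probability it does not move a single particle from the same start (Appendix D.7). This parallels the failure of Lloyd's algorithm found in [10].

A standard argument, given in Appendix E, shows that the exponent in (A3) is optimal.

**Proposition 4.** *Let $\epsilon N\le d\le N/5$, $m_1=m_2=0$ and $C_2=I$. Let $kC_1^{-1}$ be a standard Wishart matrix with $k$ degrees of freedom, where $k/N^{3/2}\to\infty$. Assign particles to populations by fair coin flips. Then $\|C_1-I\|\to0$ and $B\sim d^2/k=o(\sqrt N)$ in probability, and every estimator misplaces $N/2-o(N)$ particles with probability tending to one.*

The proof of Theorem 3, in Appendix D, has three ingredients.

First, past decisions depend on the unvisited particles only through their sufficient statistics. Given these statistics, the next particle is a uniformly rotated combination of the unvisited ones. The sweep is thus an exact Markov chain on a few matrices.

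Second, the probability of a move depends on traces of products of these matrices. The evolution of each trace involves longer products, which gives an infinite hierarchy. Near the optimal separation, our bound on the effect of earlier decisions on these traces is far larger than the initial signal.

Third, only the part of the hierarchy that is odd under exchange of the two clusters drives the order parameters. This part starts small, and each level enters the previous one multiplied by the elapsed fraction of the sweep. It can therefore be truncated, as in short-time arguments of kinetic theory [18]. Lemma 1 then gives exponential growth of the order parameters.

## V. Summary

For two Gaussian populations satisfying (A1)–(A3), we have proved that single-particle descent from a random bisection finds the exact ground state of the bias-corrected entropy, and that this state is the true partition. The sample size is linear in the dimension, the required separation has the optimal exponent, and the number of moves can be made asymptotically minimal.

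We have not treated steepest descent from the very first move, and we have not removed the factor $N^\epsilon$ in (A3). Populations that differ only in their means are not covered; with an unknown common covariance and finite $N/d$ there is evidence that this case is computationally hard [12]. For three or more populations, random starts can fail already for EM with known covariances [19], so an extension may require restarts or further types of move.

## Appendix A: Curvature of the mean-field entropy

An invertible affine map of the data changes $h$ and $f$ by the same multiple of $M$. In Appendices A–D we therefore take $C_2=I$ and $C_1=\mathrm{diag}(c_1,\dots,c_d)$. Then $B=\sum_j(c_j-1)^2\le CN$.

Let $M\ge3d/2$ and $\delta=d/M$. The $p$-derivative of the bracket in (2) is $[\Theta(p)-n_1]/[p(1-p)]$, where
$$
\Theta(p)=Mp+p(1-p)\phi'(p)=(M-d)p+\sum_j\frac{pc_j}{pc_j+1-p}.
$$
This function increases from $0$ to $M$, with $\Theta'\asymp N$. So the minimiser is the solution of $\Theta(p)=n_1$. At this point put $r=\phi'/M$, $b=-\phi''/M$, and
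$$
u_1=\frac\alpha p=1+(1-p)r,\qquad u_2=\frac{1-\alpha}{1-p}=1-pr .
$$
We have $b\asymp B/N$, and $r^2\le\delta b$ by Cauchy–Schwarz. Also
$$
u_\nu=1-\delta+\tfrac1M\mathrm{Tr}\,C_\nu C(p)^{-1}\in\big[\tfrac13,\,1+\delta(\Lambda-1)\big].
$$

The quantity $p'=M/\Theta'(p)$ satisfies $1/p'=u_1u_2-p(1-p)(b-r^2)$. Hence
$$
p'=\frac1{u_1u_2}+p(1-p)\omega,\qquad \omega:=\frac{p'(b-r^2)}{u_1u_2}\ge\frac{b-r^2}{(u_1u_2)^2},\qquad\omega\asymp\frac BN .
$$
Differentiation gives $\partial_\nu\Psi=\log u_\nu$, $M\partial_1p=(1-p)p'$ and $M\partial_2p=-pp'$. With $\varrho(u)=\log u-1+1/u\ge0$, we obtain
$$
\begin{aligned}
f_\nu&=\tfrac12\Psi+\tfrac M2\log u_\nu,\\
2f_{12}&=\varrho(u_1u_2)+p(1-p)\omega,\\
2f_{11}&=2\varrho(u_1)-\frac{p(1-p)r^2}{u_1u_2}-(1-p)^2\omega,
\end{aligned}\tag{A.1}
$$
and symmetrically for $f_{22}$. All second derivatives of $f$ are thus $O(B/N)$, and those of $\Psi$ are $O(1/N)$.

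At fixed $M$ we find $\partial_\alpha^2\Psi=-M\omega\asymp-B$. Therefore
$$
f(n_1,n_2)-\tfrac12\big(n_1\log|C_1|+n_2\log|C_2|\big)\asymp B\min(n_1,n_2).\tag{A.2}
$$

*Proof of Lemma 1.* Let $M\ge(1+\Lambda+\epsilon/2)d$. One of $u_1,u_2$ is at most $1$, and the other is at most $2\Lambda/(1+\Lambda)\le\sqrt\Lambda$. So
$$
2\varrho(u_1)\le\frac{(u_1-1)^2}{\min(1,u_1)^2}\le\frac{\Lambda(1-p)^2r^2}{(u_1u_2)^2}.
$$
From (A.1) it follows that
$$
-2f_{11}\ge(1-p)^2\,\frac{b\,[1-(1+\Lambda)\delta]}{(u_1u_2)^2}\ge c(1-p)^2\frac BN,\qquad 2f_{12}\ge c\,p(1-p)\frac BN .
$$
Now $g_1$ is the average of $N(-f_{11}z_1+f_{12}z_2)$ over the segment joining the compositions of the two clusters. On the middle half of this segment $n_\nu\ge N_\nu/4$, so $p$ and $1-p$ are bounded below there. This proves (3) for $\nu=1$. The case $\nu=2$ is symmetric. ∎

## Appendix B: Concentration and averages

Following [20], we write $X\prec Y$ or $X=O_\prec(Y)$ if, for each $\eta>0$, $|X|\le N^\eta Y$ with overwhelming probability, uniformly in all indices. The variables below have polynomially bounded moments. Bounds with deterministic $Y$ therefore pass to expectations and conditional expectations. By Burkholder's inequality, a sum of $T$ martingale increments that are $O_\prec(Y)$ is $O_\prec(Y\sqrt T)$.

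### 1. A control variable

For a particle of population $\nu$, write $x_i=m_\nu+\zeta_i$. Let $Z$ be the matrix with rows $\zeta_i$. For a set $S$, let $W_S=|S|\hat\Sigma_S$ and $U_S=\sum_{i\in S}\zeta_i\zeta_i^T$. Let $W_S^\circ$ be the sum of the centred scatter matrices of the two populations within $S$. The matrices $W_S-W_S^\circ$ and $U_S-W_S^\circ$ are positive semidefinite, of rank at most two. Define
$$
\mathcal K=1+\frac{\|Z\|^2}N+\max_{|S|\ge3d/2}\frac N{\lambda_{\min}(W_S^\circ)} .
$$

We claim that $\mathbb E\mathcal K^k\le C^k$ for $1\le k\le cN$. For a unit vector $v$, the form $v^TW_S^\circ v$ dominates $\Lambda^{-1}\chi^2_{|S|-2}$. It is thus below $4s^2N$ with probability at most $(Cs)^{|S|-2}$. On the event $\|Z\|\le s^{-1/4}\sqrt N$, it suffices to test $v$ in an $s^{5/4}$-net. For small $s$, a union bound gives
$$
\mathbb P\Big(\min_S\lambda_{\min}(W_S^\circ)\le s^2N\Big)\le C^Ns^{d/4-2}+e^{-cN/\sqrt s},
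$$
and the claim follows.

Pisier's inequality [21] states that $\|F-\mathbb EF\|_k\le C\sqrt k\,\big\||\nabla F|\big\|_k$ for a function of standard Gaussian variables and $k\ge2$. Combined with Markov's inequality, it gives the following bound for any family of at most $e^s$ functions of $Z$, with $1\le s\le CN$:
$$
|\nabla F|\le L\,\mathcal K^C\ \text{ for all }F\quad\Longrightarrow\quad\max_F|F-\mathbb EF|\prec L\sqrt s .\tag{B.1}
$$

### 2. Gram matrices and gradients

Let $\hat x_i=(1,x_i)$. Let $X_S$ have rows $\hat x_i$, $i\in S$, and put $G_S=X_S^TX_S$. Suppose that $|S|\ge3d/2$, and that $S$ contains $n\ge1$ particles of population $\nu$. Then, for any set $R$ of particles from that population,
$$
\hat m_\nu^TG_S^{-1}\hat m_\nu\le\frac{4\mathcal K^2}n,\qquad G_R\preceq C\mathcal K^2\Big(1+\frac{|R|}n\Big)G_S ,\tag{B.2}
$$
where $\hat m_\nu=(1,m_\nu)$.

To see this, take an affine function $F(x)=F_0+v\cdot x$ with $\sum_SF(x_i)^2=1$. Then $|v|^2\le\mathcal K/N$, so $\sum_{i\le N}(v\cdot\zeta_i)^2\le\mathcal K^2$. Hence $nF(m_\nu)^2\le4\mathcal K^2$, and $\sum_RF(x_i)^2\le2|R|F(m_\nu)^2+2\mathcal K^2$.

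The lower right block of $G_S^{-1}$ is $W_S^{-1}$. For a variation of the data and any set $R$, we thus have
$$
\|\mathrm dX_R\,G_S^{-1/2}\|_F\le\sqrt{\mathcal K/N}\,\|\mathrm dZ\|_F.\tag{B.3}
$$
In particular, the $N\times d$ matrix $\nabla\log|G_S|$ has operator norm at most $2\sqrt{\mathcal K/N}$. If $S$ and $S'$ differ in at most $\ell$ particles, these gradients differ by a matrix of rank at most $2\ell$. Since $|G_S|=M^{d+1}|\hat\Sigma_S|$, we obtain
$$
|\nabla\log|G_S||\le2\sqrt{\mathcal K},\qquad|\nabla(h(S)-h(S'))|\le C\sqrt{\mathcal KN\ell}.\tag{B.4}
$$

Finally, let $P$ be a diagonal matrix of weights $P_i$, $i\in R$. Then
$$
\sum_{i\in R}P_i\,\mathrm d(\hat x_i^TG_S^{-1}\hat x_i)=2\mathrm{Tr}\big[PX_RG_S^{-1}\mathrm dX_R^T\big]-2\mathrm{Tr}\big[PX_RG_S^{-1}X_S^T\,\mathrm dX_S\,G_S^{-1}X_R^T\big].
$$
If $\|P\|\le C\mathcal K^2$ and $G_R\preceq C\mathcal K^2G_S$, then (B.3) gives
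$$
\Big|\sum_{i\in R}P_i\nabla(\hat x_i^TG_S^{-1}\hat x_i)\Big|\le C\mathcal K^C\sqrt{|R|/N}.\tag{B.5}
$$

### 3. Averages

**Lemma 5.** *Fix a set $S$ with composition $(n_1,n_2)$ and $M\ge2d-1$, and a particle $i\notin S$ of population $\nu$. Then $\mathbb Eh(S)=f+O_\prec(N)$, and*
$$
-O_\prec(1)\le\mathbb E\big[h(S\cup\{i\})-h(S)\big]-f_\nu\le O_\prec\Big(\frac N{1+n_\nu}\Big).\tag{B.6}
$$

*Proof.* Split $U_S=U_1+U_2$ by population. Put $Q=U_S^{-1}$ and $k_\rho=\mathrm{Tr}\,U_\rho Q$, so that $0\le k_\rho\le n_\rho$ and $k_1+k_2=d$. Gaussian integration by parts gives
$$
\mathbb E\,U_\rho Q=C_\rho\,\mathbb E\big[(n_\rho-k_\rho)Q-QU_\rho Q\big].
$$
We have $\|QU_\rho Q\|\le\|Q\|\le\mathcal K/N$. Also $|\nabla k_\rho|\le C\sqrt{\mathcal K}$, so $k_\rho$ has bounded variance. In operator norm, therefore,
$$
\mathbb E\,U_\rho Q=(n_\rho-\mathbb Ek_\rho)\,C_\rho\,\mathbb EQ+O(1/N).
$$

Put $\tilde p=(n_1-\mathbb Ek_1)/(M-d)\in[0,1]$. Summing over $\rho$ gives $\mathbb EQ=C(\tilde p)^{-1}/(M-d)+O(N^{-2})$. Taking the trace for $\rho=1$ then gives $n_1=\Theta(\tilde p)+O(1)$, so $\tilde p=p+O(1/N)$.

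The gradient of $\mathrm{Tr}\,C_\nu Q$ is $O(\mathcal K^C/N)$. Moreover, $W_S^{-1}-Q$ has bounded rank and norm at most $\mathcal K/N$. It follows that
$$
1+\mathrm{Tr}\,C_\nu W_S^{-1}=\frac{u_\nu}{1-\delta}+O_\prec(1/N).
$$

Now let $q=\hat x_i^TG_S^{-1}\hat x_i$. With $v=m_\nu-\bar x_S$, we have $q=1/M+(\zeta_i+v)^TW_S^{-1}(\zeta_i+v)$. We average $\log(1+q)$ over $\zeta_i$.

For an upper bound we use Jensen's inequality and $\log(1+v^TW_S^{-1}v)\prec1/(1+n_\nu)$. The latter follows from (B.2) if $n_\nu\ge1$, and from (A1) otherwise.

For a lower bound we may put $v=0$, because a centred Gaussian gives an ellipsoid most mass when the ellipsoid is centred [22]. The remaining quadratic form has variance $O(\mathcal K^2/N)$, so a Taylor expansion applies. The result is
$$
-O_\prec\Big(\frac1N\Big)\le\mathbb E\log(1+q)-\log\frac{u_\nu}{1-\delta}\le O_\prec\Big(\frac1{1+n_\nu}\Big).\tag{B.7}
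$$
This argument needs only $M\ge3d/2$.

Adding a particle multiplies $|G_S|$ by $1+q$. Start from $M$ particles of population 2, for which $\mathbb E\log|\hat\Sigma_S|-\tau(M)=0=\Psi$, and replace them one at a time by particles of population 1. By (B.7), each replacement changes the average by $\log(u_1/u_2)$, up to errors whose sum is $O_\prec(1)$. Hence
$$
\mathbb E\log|\hat\Sigma_S|-\tau(M)=\Psi+O_\prec(1),
$$
which is the first claim.

Finally, $\psi(\frac M2)-\psi(\frac{M-d}2)=-\log(1-\delta)+O(1/N)$. So
$$
h(S\cup\{i\})-h(S)=\tfrac{M+1}2\log\big[(1+q)(1-\delta)\big]+\tfrac12\big[\log|\hat\Sigma_S|-\tau(M)\big]+O(1).
$$
Comparison with (A.1) gives (B.6). ∎

## Appendix C: Proof of Theorem 2

Part (a) follows from Lemma 5, (B.4) and (B.1), with $L=CN$ and $s=N$.

For (b), note that $\sum_\mu\min(n_{1\mu},n_{2\mu})\asymp\ell$. Indeed, this sum equals $\ell$ if different populations form the majorities of the two clusters. Otherwise both quantities are of order $N$. By (A.2), the mean-field value of $H(\mathbf c)-H(\tilde{\mathbf c})$ is therefore $\asymp B\ell$.

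By Lemma 5, the average of $H(\mathbf c)-H(\tilde{\mathbf c})$ differs from this value by $O_\prec(N)$. When $\ell\le c_0N$, with $c_0$ small, we need a better lower bound. Go from $\tilde{\mathbf c}$ to $\mathbf c$ in $\ell$ moves. Each removes a particle from a cluster that holds at least $cN$ particles of its population. By (B.6), the average is at least the mean-field value minus $O_\prec(\ell)$.

There are at most $\min(N^\ell,2^N)$ partitions at distance $\ell$. By (B.4) and (B.1), the fluctuations of $H(\mathbf c)-H(\tilde{\mathbf c})$ are uniformly $O_\prec(\sqrt N\ell)$. This is negligible against $B\ell$, and (b) follows.

For (c), write $G_\mu=G_{S_\mu}$ and $M_\mu=|S_\mu|$. For a given particle $x$, put $q_\mu=\hat x^TG_\mu^{-1}\hat x$. The gain from moving it out of cluster $\mu$ is
$$
\Delta=-\tfrac{M_\mu-1}2\log(1-q_\mu)-\tfrac{M_{\mu'}+1}2\log(1+q_{\mu'})+\tfrac12\log\frac{|G_\mu|}{|G_{\mu'}|}+\text{(function of sizes)}.\tag{C.1}
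$$
If cluster $\mu$ contains another particle of the same population, then (B.2) gives $1/(1-q_\mu)\le C\mathcal K^2$.

Let $R$ be the set of misplaced particles of one population $\nu$, chosen so that $|R|\ge\ell/2$. For small $c_0$, Lemma 1 applies and $z_1,z_2\ge c$. By (B.6), each particle of $R$ has average gain at least $g_\nu-O_\prec(1)\ge cB$.

The sum of these gains has gradient at most $C\mathcal K^C\sqrt{N|R|}$. This follows from (B.4) if $|R|=1$, and from (C.1), (B.2), (B.4) and (B.5) otherwise. By (B.1), the sum fluctuates by $O_\prec(\sqrt N\ell)$, uniformly over partitions. So some particle of $R$ has gain at least $cB/2$. ∎

## Appendix D: Proof of Theorem 3

Put
$$
\lambda=\frac B{\sqrt N},\qquad T=\Big\lceil\frac{N^{1+\epsilon/4}}\lambda\Big\rceil,\qquad\theta=\frac TN .
$$
Since $N^\epsilon\le\lambda\le C\sqrt N$, we have $cN^{-1/2+\epsilon/4}\le\theta\le2N^{-3\epsilon/4}$. Time $t$ counts visited particles, and $|z|=|z_1|+|z_2|$. Parts 2–5 treat the first $T$ steps, and part 6 treats the rest.

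### 1. The law of the next particle

For a class $a=(\nu,\mu)$, let $R_a$ be the set of unvisited particles of population $\nu$ in cluster $\mu$, and let $V_a=G_{R_a}$. Hoeffding's inequality for sampling without replacement gives
$$
|R_a|=\tfrac12N_\nu(1-t/N)+O_\prec(\sqrt N).\tag{D.1}
$$

Let $\mathcal F_t$ be generated by the positions, populations and initial clusters of the first $t$ visited particles, together with the four current matrices $V_a$. These $\sigma$-fields increase with $t$. They determine all decisions made so far, and the matrices $G_1,G_2$.

Given $\mathcal F_t$, the next particle has class $a$ with probability $\pi_a=|R_a|/(N-t)$. Condition on this, and put $n=|R_a|$. Given all class labels, $X_{R_a}$ is independent of the other particles. Its law is invariant under left multiplication by orthogonal matrices that fix $\mathbf 1=(1,\dots,1)$. These maps preserve $V_a$, and hence all the information in $\mathcal F_t$.

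The next particle is therefore distributed as $\hat x=X^Tv$. Here $X$ is any fixed $n\times(d+1)$ matrix with first column $\mathbf 1$ and $X^TX=V_a$, and $v$ is uniform on $\{|v|=1,\ v\cdot\mathbf 1=1\}$.

With $\gamma$ a standard normal vector in $\mathbb R^n$, we can write
$$
v=\frac{\mathbf 1}n+\sqrt{1-\frac1n}\,\frac{\gamma-\bar\gamma\mathbf 1}{|\gamma-\bar\gamma\mathbf 1|}=\frac{1+O_\prec(n^{-1/2})}{\sqrt n}\,\gamma+O_\prec(1/n)\,\mathbf 1 .
$$
Let $A$ be a symmetric $\mathcal F_t$-measurable matrix, with traceless part $A^\circ$. Both $\gamma^TA^\circ\gamma$ and $\mathbf 1^TA^\circ\gamma$ are $O_\prec(\sqrt n\|A\|)$. Hence
$$
v^TAv=\tfrac1n\mathrm{Tr}A+\tfrac1n\gamma^TA^\circ\gamma+O_\prec(\|A\|/n).\tag{D.2}
$$

### 2. Observables

A *configuration* records the cluster of each particle and whether it has been visited. There are at most $4^N$ configurations. We call one *central* if $\big||R_a|-N_\nu/2\big|\le2T$ for all $a=(\nu,\mu)$. Outside a negligible event determined at time zero, the configuration is central for all $t\le T$.

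A *word* is a product $w=G_{\mu_0}^{-1}V_{a_1}G_{\mu_1}^{-1}\cdots V_{a_k}G_{\mu_k}^{-1}$, with $k\ge0$. An *observable* $O$ is either $\log|G_\mu|$, of degree $0$, or a trace $\mathrm{Tr}(V_aw)$, of degree $k+1$. Only degrees up to a constant depending on $\epsilon$ will occur.

Let $\bar O$ be the average of $O$ for a *fixed* configuration. It depends only on the counts of particles by population, cluster and visiting status. Along the sweep we evaluate $\bar O$ at the current counts, and put
$$
y_O=(O-\bar O)/\sqrt N .
$$

In a central configuration, (B.2) gives $G_1+G_2\preceq C\mathcal K^2G_\mu$. After the change of basis that turns $G_1+G_2$ into the identity, every factor of a word thus has norm at most $C\mathcal K^2$. By (B.3), $|\nabla O|\le C\mathcal K^C$. The initial configuration is independent of the data, so (B.1) gives
$$
y_O(0)\prec N^{-1/2},\qquad y_O(t)\prec1\quad(t\le T).\tag{D.3}
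$$

Moving one particle changes each factor by a matrix of rank at most one, and so changes $O$ by at most $C\mathcal K^C$. Hence $\bar O$ is a Lipschitz function of the counts, with a bounded constant.

### 3. One step of the sweep

Suppose that a particle $x$ of class $a=(\nu,\mu)$ is visited, and put $n=|R_a|$. Let $j=1$ if the particle is moved, and $j=0$ otherwise. Then $V_a$ loses the term $\hat x\hat x^T$. If $j=1$, this term is also transferred from $G_\mu$ to $G_{\mu'}$.

Expand $O$ using the Sherman–Morrison formula. Every trace that contains $\hat x\hat x^T$ factorises into forms $q_w=\hat x^Tw\hat x$. Thus
$$
O(t+1)-O(t)=\Gamma_j(\mathbf q),\qquad\mathbf q=(q_w)_w .
$$
The function $\Gamma_j$ depends only on $O$, $a$ and $j$. It is a polynomial in $\mathbf q$, $(1-q_\mu)^{-1}$ and $(1+q_{\mu'})^{-1}$, or else it is $\log(1-q_\mu)$ or $\log(1+q_{\mu'})$. Only words with $\deg\mathrm{Tr}(V_aw)\le\deg O+1$ occur.

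Put $\bar q_w=\overline{\mathrm{Tr}(V_aw)}/n$ and $A_w=\frac12X(w+w^T)X^T$. By (D.2),
$$
\sqrt N(q_w-\bar q_w)=\frac Nn\,y_{\mathrm{Tr}(V_aw)}+\xi_w+O_\prec(N^{-1/2}),\qquad\xi_w=\frac{\sqrt N}n\,\gamma^TA_w^\circ\gamma .
$$
In particular $\mathbf q-\bar{\mathbf q}\prec N^{-1/2}$.

For a fixed configuration and fixed $j$, the vector $\bar{\mathbf q}$ is exactly the average of $\mathbf q$, by exchangeability. A second-order expansion shows that $\bar O$ changes by $\Gamma_j(\bar{\mathbf q})+O_\prec(1/N)$. The expansion is legitimate because $1/(1-q_\mu)\le C\mathcal K^2$, which also gives $1-\bar q_\mu\ge c$. Subtracting, we find that along the sweep
$$
y_O(t+1)-y_O(t)=\frac1N\sum_w\partial_w\Gamma_j(\bar{\mathbf q})\Big[\frac Nn\,y_{\mathrm{Tr}(V_aw)}+\xi_w\Big]+O_\prec(N^{-3/2}).\tag{D.4}
$$
These increments are $O_\prec(1/N)$. Hence $y_O(t)\prec\theta$ for $t\le T$.

We expand the gain (C.1) in the same way, and identify its constant term by (B.6). This gives
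$$
\frac\Delta{\sqrt N}=s_a+\xi_0+O_\prec(N^{-1/2}),\qquad s_a=\pm\frac{g_\nu}{\sqrt N}+r_a.\tag{D.5}
$$
The sign is $+$ if $\mu\ne\nu$. The term $r_a$ is a linear combination, with bounded coefficients, of the $y_O$ of degree at most one. The noise is $\xi_0=(\sqrt N/n)\,\gamma^TA_0^\circ\gamma$, where
$$
A_0=\frac1{2N}X\Big(\frac{M_\mu G_\mu^{-1}}{1-\bar q_\mu}-\frac{M_{\mu'}G_{\mu'}^{-1}}{1+\bar q_{\mu'}}\Big)X^T .
$$

*The noise is non-degenerate.* The two clusters have the same composition up to $o(N)$. By (B.7), both $1/(1-\bar q_\mu)$ and $1+\bar q_{\mu'}$ equal $1+e_\nu+o(1)$, where $e_\nu=u_\nu/(1-\delta)-1\asymp1$. Hence
$$
\frac1n\mathrm{Tr}A_0=\frac{e_\nu^2}{4(1+e_\nu)}+o(1)\ge c.
$$
But $A_0$ has rank at most $d+1$, and $n-d-1\ge cN$ by (A2). So $\|A_0^\circ\|_F^2\ge cN$, and $\mathrm{Var}\,\xi_0\ge c$.

The conditional covariances of the $\xi$'s have the form $2Nn^{-2}\mathrm{Tr}(A_w^\circ A_{w'}^\circ)$. They are thus polynomials in observables divided by $n$. Let $\sigma_a^2$ and $\rho_w$ be $\mathrm{Var}\,\xi_0$ and $\mathrm{Cov}(\xi_w,\xi_0)$ with every observable $O$ replaced by $\bar O$. By (D.3), this replacement costs $O_\prec(N^{-1/2})$.

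*Gaussian approximation.* Let $\Phi$ be the standard normal distribution function. We claim that, conditionally on $\mathcal F_t$ and $a$,
$$
\mathbb P(j=1)=\Phi\Big(\frac{s_a}{\sigma_a}\Big)+O_\prec(N^{-1/2}),\qquad\mathbb E[j\,\xi_w]=\frac{\rho_w}{\sigma_a}\Phi'\Big(\frac{s_a}{\sigma_a}\Big)+O_\prec(N^{-1/2}).\tag{D.6}
$$

We use the following Berry–Esseen theorem [23]. Let $Y_i$ be independent centred vectors in $\mathbb R^2$, whose sum has covariance $\Sigma$. On convex sets, the law of the sum differs from $\mathcal N(0,\Sigma)$ by at most $C\sum_i\mathbb E|\Sigma^{-1/2}Y_i|^3$.

Diagonalise $A_0^\circ$. By the symmetries $\gamma_i\to-\gamma_i$, the off-diagonal part of $A_w^\circ$ does not contribute to $\mathbb E[\xi_w1\{\xi_0>-s_a\}]$. Discard it, and add to $\xi_w$ an independent standard normal variable, split into $n$ independent pieces of equal variance. This changes neither that average nor the covariance with $\xi_0$.

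The pair $(\xi_0,\xi_w)$ is now a sum of $n$ independent vectors, with $\|\Sigma^{-1}\|\prec1$. The Berry–Esseen error is $O_\prec(N^{-1/2})$. We integrate the probabilities of quadrants over the range $|\xi_w|\prec1$, and obtain (D.6) with $j$ replaced by $1\{\xi_0>-s_a\}$. By (D.5) and the same normal approximation, this indicator differs from $j$ with probability $O_\prec(N^{-1/2})$. This proves the claim.

Combining (D.4) and (D.6), with $\Phi$ and $\Phi'$ evaluated at $s_a/\sigma_a$, we arrive at the hierarchy
$$
\begin{aligned}
N\,\mathbb E\big[y_O(t+1)-y_O(t)\,\big|\,\mathcal F_t,a\big]={}&\sum_w\big[(1-\Phi)\,\partial_w\Gamma_0+\Phi\,\partial_w\Gamma_1\big]\frac Nn\,y_{\mathrm{Tr}(V_aw)}\\
&+\sum_w(\partial_w\Gamma_1-\partial_w\Gamma_0)\frac{\rho_w}{\sigma_a}\,\Phi'+O_\prec(N^{-1/2}).
\end{aligned}\tag{D.7}
$$

### 4. Closing the odd part of the hierarchy

Let a star denote the exchange of the two cluster labels, in classes and in observables. Define
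$$
D_k(t)=\max_{t'\le t}\ \max_{\deg O\le k}|y_O(t')-y_{O^*}(t')|,\qquad z_{\max}(t)=\max_{t'\le t}|z(t')| .
$$

The average $\overline{O^*}$ at the current counts equals $\bar O$ at the exchanged counts. By (D.1), these two sets of counts are joined by $N|z|+O_\prec(\sqrt N)$ moves, through central configurations.

The coefficients $\pi_a$, $N/n$, $\partial_w\Gamma_j$, $\rho_w$, $\sigma_a$, and those in $r_a$, are bounded Lipschitz functions of the counts divided by $N$ and of the averages $\bar O/N$. Under the star operation each therefore changes by $O_\prec(|z|+N^{-1/2})$. Consequently
$$
|r_a-r_{a^*}|\prec D_1+|z|+N^{-1/2},\qquad|s_a-s_{a^*}|\prec D_1+\lambda|z|+N^{-1/2},\tag{D.8}
$$
where the second bound uses Lemma 1.

The functions $\Phi(s/\sigma)$ and $\Phi'(s/\sigma)$ are uniformly Lipschitz for $s\in\mathbb R$ and $\sigma\ge c$. Subtract (D.7) for $(O^*,a^*)$ from (D.7) for $(O,a)$, and average over the class. If $\deg O\le k$, the drift of $y_O-y_{O^*}$ in one step is
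$$
N^{-1}\,O_\prec\big(D_{k+1}+\lambda|z|+N^{-1/2}\big).
$$
Its initial value is $O_\prec(N^{-1/2})$, and its martingale part is $O_\prec(\sqrt T/N)$. Simultaneously for all $t\le T$, therefore,
$$
D_k(t)\prec N^{-1/2}+\theta\lambda\,z_{\max}(t)+\theta\,D_{k+1}(t).
$$
We iterate this $\lceil1/\epsilon\rceil$ times, and bound the last level by (D.3). Since $\theta\le2N^{-3\epsilon/4}$, the remainder is $O_\prec(N^{-1/2})$. Thus
$$
D_1(t)\prec N^{-1/2}+N^{\epsilon/4}z_{\max}(t).\tag{D.9}
$$

### 5. Escape from the disordered state

Let $a=(\nu,\nu')$. A move from class $a$ raises $z_\nu$ by $2/N$, and a move from class $a^*$ lowers it by $2/N$. By (D.6), (D.8) and (D.9),
$$
N\,\mathbb E\big[z_\nu(t+1)-z_\nu(t)\,\big|\,\mathcal F_t\big]=\chi_\nu(t)+O_\prec\big(N^{-1/2}+N^{\epsilon/4}z_{\max}(t)\big),
$$
where
$$
\chi_\nu=2\pi_a\Big[\Phi\Big(\frac{r_a+g_\nu/\sqrt N}{\sigma_a}\Big)-\Phi\Big(\frac{r_a-g_\nu/\sqrt N}{\sigma_a}\Big)\Big].
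$$
Since $r_a\prec\theta$, we have $\chi_\nu\ge c\min(1,g_\nu/\sqrt N)$ whenever $g_\nu\ge0$.

Put $\bar z_\nu(t)=z_\nu(0)+N^{-1}\sum_{t'<t}\chi_\nu(t')$. Summing the errors and the martingale part gives
$$
|z(t)-\bar z(t)|\prec N^{-1/2-3\epsilon/8}+N^{-\epsilon/2}z_{\max}(t)\qquad(t\le T).\tag{D.10}
$$

The initial cluster sizes differ by at most one, so $|z_1(0)-z_2(0)|\le1/N$. The count $n_{11}(0)$ is hypergeometric with variance of order $N$, so its atoms are $O(N^{-1/2})$. With probability $1-O(N^{-\epsilon/4})$, therefore, $z_1(0)$ and $z_2(0)$ have the same sign and modulus at least $N^{-1/2-\epsilon/4}$. We treat the positive sign. The other case follows by exchanging the clusters.

We show by induction that $\chi_\nu(t)\ge c\min(1,\lambda|\bar z(t)|)$ for both $\nu$. Suppose that this holds before time $t$. Then both components of $\bar z$ are positive and nondecreasing up to time $t$. By (D.10), $z_{\max}(t)\le2|\bar z(t)|$ and $|z(t)-\bar z(t)|=o(|\bar z(t)|)$. Lemma 1 now gives $g_\nu\ge cB|\bar z(t)|$, which proves the claim at time $t$. The constant does not deteriorate, since only the signs of the earlier $\chi_\nu$ were used.

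It follows that $|\bar z|$ is multiplied by at least $1+c\lambda/N$ in each step, until it reaches $1/\lambda$. This takes at most $CN\log N/\lambda\le T/2$ steps. Afterwards each component grows by at least $c/N$ per step. Since also $|\bar z(T)|\le C\theta$, we conclude that
$$
z_1(T),\ z_2(T)\ge c\theta.\tag{D.11}
$$

### 6. The rest of the run

Let $T\le t\le N-N^{1-\epsilon/8}$. By (D.1), all four sets $R_a$ have size $\asymp N-t$. In every configuration with this property, (B.2) gives $V_a\preceq C\mathcal K^2G_\mu$ for all $a$ and $\mu$.

By (B.4), (B.5) and (B.1), the observables of degree at most one are within $O_\prec(\sqrt N)$ of their averages, uniformly over these configurations. By (D.2), the next particle then has $q_\mu-\bar q_\mu\prec\sqrt N/(N-t)$ for $\mu=1,2$. The same estimates hold in a fixed configuration, for which (B.6) gives the average gain. From (C.1) we obtain
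$$
\Delta=\pm g_\nu+O_\prec(N^{1/2+\epsilon/8}),\tag{D.12}
$$
with the sign as in (D.5).

Suppose that every particle visited since time $T$ has ended in the cluster of its own population. Then $z_1$ and $z_2$ have not decreased since time $T$. Also, by (D.1),
$$
M_\mu=\frac tNN_\mu+\frac{N-t}2+o(N)\ge(1+\Lambda+\epsilon/2)d .
$$
Lemma 1 and (D.11) give $g_\nu\ge cB\theta\ge cN^{1/2+\epsilon/4}$. This dominates the error in (D.12), so the next particle is also placed correctly.

By induction, only the first $T$ and the last $N^{1-\epsilon/8}$ particles can be misplaced at the end of the sweep. This proves (a). It also shows that the sweep makes $N/2+O(N^{1-\epsilon/8})$ moves.

By Theorem 2(b), the entropy now exceeds its minimum by at most $CBN^{1-\epsilon/8}$. Every later partition has lower entropy, and so has $\ell\le CN^{1-\epsilon/8}$. By Theorem 2(c), step 3 can stop only at $\tilde{\mathbf c}$, which proves (b). Each move of steepest descent gains at least $cB$, which proves (c).

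In a Gibbs sweep, a particle moves if $\Delta$ exceeds an independent logistic variable. We include the past logistic variables in $\mathcal F_t$. The current one is $O_\prec(1)$, and is absorbed in the errors of (D.5) and (D.12). Nothing else changes. ∎

### 7. Classification EM

This algorithm assigns each particle to the cluster with the smaller value of $M_\mu q_\mu+\log|\hat\Sigma_{S_\mu}|$, up to bounded terms. At time zero the two log-determinants differ by $O_\prec(\sqrt N)$. By part 3, a particle of population $\nu$ in cluster $\mu$ has $q_{\mu'}-q_\mu=e_\nu^2/(1+e_\nu)+o(1)$. Its present cluster is thus preferred by an amount of order $N$, and no particle moves.

## Appendix E: Proof of Proposition 4

The statements about $C_1$ are standard properties of Wishart matrices with $k\gg d$.

Reveal the positions and populations of all particles except $i$. Let $n$ of them belong to population 1, and let $U$ be the sum of their outer products. By conjugacy, the predictive law of $x_i$ under population 1 is a mixture of centred Gaussians with covariance
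$$
\Sigma=(kI+U)/\chi^2_{k+n-d+1}.
$$
Since $\|U\|=O(N)$ in probability,
$$
\|\Sigma-I\|_F=O\big(N^{3/2}/k+\sqrt{N/k}\big)\to0
$$
in probability. By Pinsker's inequality, this predictive law approaches $\mathcal N(0,I)$ in total variation. The latter is the predictive law under population 2.

Code the populations by $s_i=\pm1$. We have shown that the conditional average of $s_i$, given all the data and all other labels, tends to zero in mean. For any estimator $\hat s$, this gives $\mathbb E[\hat s_i\hat s_js_is_j]=o(1)$, uniformly in $i\neq j$. Hence $\mathbb E\big(N^{-1}\sum_i\hat s_is_i\big)^2\to0$. ∎
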